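# Sharp bounds for m-sophistication and coarse sophistication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauwens showed that the $m$-sophistication $k$ of a string bounds its coarse sophistication up to $O(\log k)$, and that neither quantity has a useful semicomputable approximation. Both results are made sharp. For computable approximations with $r$ monotone phases, the optimal error for the coarse sophistication of $n$-bit strings is $n/(2\lfloor r/2\rfloor+4)\pm O(\log n)$. For $m$-sophistication at fixed significance, error $(1/2-\varepsilon)n$ already requires linearly many phases, and linearly many suffice for logarithmic error. For probabilistic statistics and computable nondecreasing $f$, coarse sophistication is bounded by $k+f(k)+O(1)$ if and only if $\sum 2^{-f(k)/2}$ converges. For such statistics, fixed large significance and large $k$, the maximal sophistication at $m$-sophistication at most $k$ is the time the halting probability needs to converge to $k\pm O(1)$ bits.

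## Introduction

The sophistication of a string [9] is the least complexity of a model that gives a nearly shortest two-part description of it. Coarse sophistication [3] adds the excess length of that description as a penalty. Bauwens [5] compared both with $m$-sophistication, which counts the bits of the halting probability needed to find a nearly shortest program. His results leave three questions open.

- How well can these quantities be approximated? For either $m$-sophistication or coarse sophistication $k$, semicomputable approximations with error $k-2\log k+O(1)$ are excluded in [5, Propositions 1 and 4]. For the related minimal randomness deficiency, non-approximability was proved in [14], and Ustinov [12] excluded upper semicomputation within $n/4$. These results concern approximations that never change direction.
- What is the true error term between $m$-sophistication $k$ and coarse sophistication? The statistic of [5, Proposition 3] gives the upper bound $k+4\log k$, and [5, Corollary 6] states $k+2\log k$. The comparisons with depth in [2,3,13] have errors logarithmic in the length or complexity of the string, which can far exceed $k$.
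- How complex must a statistic be if it is to be sufficient within a constant? In a length-conditional setting, its complexity can exceed any fixed power of $k$ [6]. It is suggested in [5] that sophistication gives no sumtest. For finite sets as models, Vovk [15] showed that a constant fraction of the tail of the universal semimeasure has no simple well-fitting model.

*Overview and results.* Theorems 1 and 4 answer the first question for any number $r$ of monotone phases. For coarse sophistication, the optimal errors are $n/4$ for $r=1$, $n/6$ for $r=2,3$, $n/8$ for $r=4,5$, and so on, within $O(\log n)$. For $m$-sophistication at fixed significance, $o(n)$ phases do asymptotically no better than the constant guess $n/2$.

Theorem 2 answers the second question for probabilistic statistics. It gives a statistic whose coarse cost is optimal within $O(\log\log k)$ at every level $k$, for most of the a priori weight at that level. By Corollary 1, the term $2\log k+(2+\varepsilon)\log\log k$ suffices, whereas the term $2\log k$ stated in [5] is slightly too small. Corollary 2 lowers the coefficient $4$ in the sumtest of [5, Proposition 4] to $3+\varepsilon$, which is optimal.

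Theorem 3 answers the third question for probabilistic statistics. Proposition 1 gives weaker lower bounds for function statistics, which suffice to confirm the suggestion about sumtests.

*Definitions and notation.* Strings are identified with the natural numbers $\omega$ in length-lexicographic order, and $l(x)$ is the length of $x$. The relations $f\leqslant^+g$ and $f\leqslant^*g$ mean $f\leqslant g+O(1)$ and $f=O(g)$. Constants may depend on the reference machine, on $m$, and on algorithms fixed in a statement. They do not depend on the significance $c$, unless $c$ is said to be fixed.

Let $\Phi$ be an optimal prefix-free machine, and let $t[p]\geqslant1$ be its running time on $p$. Reading or writing a bit takes a step. Let $m$ be a universal lower semicomputable semimeasure. Fix a computable nondecreasing rational enumeration $m_t$ with $m_t(x)=0$ for $x\geqslant t$, and put

$$\Omega_t=\sum_x m_t(x),\qquad \Omega=\lim_t\Omega_t,\qquad t_k=\min\{t:\Omega-\Omega_t\leqslant2^{-k}\}.$$

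*Kolmogorov complexity and randomness.* Let $K_t(x)$ be the least length of a program that prints $x$ within $t$ steps, and let $K=\lim_tK_t$. Three known facts are used; see [11] for background.

- **(F1)** If $\mu\geqslant0$ is lower semicomputable and has a finite sum, then $\mu(x)\leqslant^*m(x)=^*2^{-K(x)}$.
- **(F2)** $\Omega$ is Martin-Löf random [5, Corollary 2]. Hence $K(k,\lfloor2^k\Omega\rfloor)\geqslant^+k$, and every lower semicomputable $\tau:[0,1]\to[0,\infty]$ with finite integral is finite at $\Omega$.
- **(F3)** If a computable nondecreasing sequence of rationals $\alpha_t$ has a finite limit $\alpha$, then $\alpha-\alpha_t\leqslant^*\Omega-\Omega_t$ [10]; see also [4].

## 1 Halting probability and the Busy Beaver function

Let

$$W(t)=\sum\{2^{-l(p)}:t<t[p]<\infty\},\qquad X_k=\{x:l(x)>t_k\}.$$

The first lemma is standard; compare [15, Lemma 3].

**Lemma 1.** *One has $W(t_k)\leqslant^*2^{-k}$ and $m(X_k)=^*\Omega-\Omega_{t_k}=^*2^{-k}$. For every computable $F$, one has $F(t_k)\leqslant t_{k+O(1)}$.*

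*Proof.* The bound on $W$ follows from (F3). One may assume that $F$ is strictly increasing. For $s\geqslant1$, give the string $0^{F(s)+1}$ weight $\Omega_s-\Omega_{s-1}$. The strings longer than $F(t_k)$ receive total weight $\Omega-\Omega_{t_k-1}>2^{-k}$, or $\Omega$ if $t_k=0$. By (F1),

$$\Omega-\Omega_{F(t_k)}\geqslant m\{x:l(x)>F(t_k)\}\geqslant^*2^{-k}.$$

This proves the last claim. Taking $F(s)=s$ proves the remaining one. □

**Definition 1.** *Let $bb(t)=\min\{K(u):u\geqslant t\}$ be the inverse Busy Beaver function, and let $e(k)=bb(t_k)-k$.*

Part (c) below refines a gap theorem of Gács [7]; see also [1, Theorem 2].

**Lemma 2.**

*(a) $0\leqslant^+e(k)\leqslant^+K(k)$.*

*(b) $|e(k+1)-e(k)|\leqslant^+2\log(|e(k)|+2)$.*

*(c) If $g:\omega\to\omega$ is computable and nondecreasing, then $\sum\{2^{-g(k)}:e(k)\leqslant g(k)\}<\infty$.*

*Proof.* (a) If $u\geqslant t_k$, then $0^{u+1}\in X_k$, so $2^{-K(u)}\leqslant^*2^{-k}$. Conversely, the first $u$ with $\lfloor2^k\Omega_u\rfloor=\lfloor2^k\Omega\rfloor$ satisfies

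$$u\geqslant t_k,\qquad K(u,k)\leqslant^+k+K(k).\tag{1}$$

(b) Clearly $e(k+1)\geqslant e(k)-1$. Let $u$ witness $bb(t_k)$. A shortest program for $u$, together with $e(k)$, determines $k$ and $\Omega_u$. A constant number of further bits determines $\lfloor2^{k+1}\Omega\rfloor$, and hence a time at least $t_{k+1}$.

(c) The function

$$\tau(\gamma)=\sum_k2^{-g(k)}\,\#\{u:K(u)\leqslant k+g(k),\ |\gamma-\Omega_u|<2^{1-k}\}$$

is lower semicomputable. Since $k+g(k)$ is strictly increasing, its integral is at most $8\sum_u2^{-K(u)}$. The sum in the statement is at most $\tau(\Omega)$, which is finite by (F2). □

The next lemma shows that short programs carry a negligible part of the late halting probability. Its proof is in the appendix.

**Lemma 3.** *The sum $D(t)=\sum\{2^{-l(p)}:l(p)\leqslant t<t[p]<\infty\}$ is $o(\Omega-\Omega_t)$.*

## 2 $m$-sophistication and oscillating approximations

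The two versions of $m$-sophistication in [5] are

$$k_c(x)=\min\{k:K_{t_k}(x)\leqslant K(x)+c\},\qquad k'(x)=\min\{k:m(x)\leqslant2m_{t_k}(x)\}.$$

Both are positive, and both exceed $k$ on $X_k$. Write $\bar k=\max(k_0,k')$. The following is essentially [5, Lemmas 7 and 8].

**Lemma 4.** *One has $m\{x:\bar k(x)>k\}\leqslant^*2^{-k}$, and hence $\bar k(x)\leqslant^+K(x)$. For some constant $c_0$, one has $k_{c_0}\leqslant^+k'$.*

*Proof.* If $k_0(x)>k$, a shortest program for $x$ contributes to $W(t_k)$. If $k'(x)>k$, then $m(x)<2(m(x)-m_{t_k}(x))$. Summing gives the first claim. By (F1), there is a computable $F$ with $K_{F(t)}(x)\leqslant^+-\log m_t(x)$ for all $x<t$. Lemma 1 now gives the last claim. □

**Definition 2.** *An approximation is a computable rational function $d_t(x)$ that converges, for every $x$, to some $d(x)$. A move at $x$ is a time $t$ with $d_t(x)\ne d_{t-1}(x)$. A phase is a maximal run of successive moves in the same direction. The number of phases and the error at length $n$ are the maxima over all $n$-bit strings, the error being that of the limit $d$.*

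Semicomputable functions are the limits of approximations with at most one phase.

**Theorem 1.** *Write $q=\lfloor r/2\rfloor+1$.*

*(a) For every approximation there is a constant $C$ such that, for all $n\geqslant2$, $r\geqslant1$ and $c\geqslant0$, the following holds. If it has at most $r$ phases at length $n$, then its error for $k_c$ at that length is at least*

$$\frac{n-q(c+C)}2-C\log n.$$

*The bound with $c=0$ also holds for $k'$.*

*(b) For computable $r=r(n)\geqslant1$ and $c=c(n)$, some approximation has at most $r$ phases at each length $n$, and its error for $k_c$ is at most*

$$\frac{\max\{0,\,n-q(c+1)\}}2+O(\log n).$$

The lower bound rests on the next lemma. Describing a diagonal string by a count of enumeration events is a familiar device [14]. The additional point is that each round loses only $O(1)$ bits, although naming the round may take $\log n$ bits.

**Lemma 5.** *For every approximation there is a constant $C$ with the following property. Let $n,g,q,\theta\in\omega$ satisfy $g\geqslant C$ and*

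$$h:=n-K(n,g,\theta)-qg\geqslant1.$$

*If the approximation has fewer than $2q$ phases at length $n$, then some $n$-bit string $x$ satisfies one of:*

*(A) $d(x)\geqslant\theta$ and $\bar k(x)\leqslant K(n,g,\theta)+2\log(q+1)+C$;*

*(B) $d(x)\leqslant\theta$ and $k_{g-C}(x)>h$.*

*Proof.* Consider any program $p$ whose output is a triple $(n,g,\theta)$ with $g\geqslant3$ and $l(p)<n$. Put $s_i=n-l(p)-ig$, and let $S_0$ be the set of $n$-bit extensions of $p$. Given a set $S_i$ of size $2^{s_i}$, proceed as follows.

1. Search for $2^{s_i-1}$ elements $x\in S_i$ with $d_t(x)<\theta$ at some time later than those inspected in earlier searches. They form $T_i$.
2. Stop if $s_{i+1}<1$. Otherwise enumerate the set $V_i$ of all $x\in T_i$ with $d_t(x)>\theta$ at some still later time. Its first $2^{s_{i+1}}$ elements form $S_{i+1}$.

Either search may run forever.

If the second search is started, define

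$$\mu(p,i)=\min\{m(H):H\subseteq T_i,\ |H|=2^{s_i-2}\},$$

and otherwise put $\mu(p,i)=0$. This function is lower semicomputable. Regard $S_{i+1}$ as empty if it is never completed. The set $T_i\setminus S_{i+1}$ has at least $2^{s_i-2}$ elements. These sets are disjoint for distinct pairs $(p,i)$, because the construction is nested and $\Phi$ is prefix-free. Thus $\sum\mu\leqslant1$, and (F1) gives

$$\mu(p,i)\leqslant^*2^{-K(p,i)}.\tag{2}$$

Now let $p$ be a shortest program for the given triple, so that $s_q=h$. An element of $T_q$ would have at least $2q$ phases. Hence one of two failures occurs.

*The search for $T_i$ fails, with $i\leqslant q$.* More than half of the elements of $S_i$ then have $d(x)\geqslant\theta$. Each has complexity $\leqslant^+K(p,i)+s_i$, so their total weight is $\geqslant^*2^{-K(p,i)}$. By Lemma 4, one of them satisfies

$$\bar k(x)\leqslant^+K(p,i)\leqslant^+l(p)+2\log(q+1).$$

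This is (A).

*The search for $S_{i+1}$ fails, with $i<q$.* Put $s=s_{i+1}$. Then $|V_i|<2^s\leqslant2^{s_i-3}$. A set $H$ attaining $\mu(p,i)$ has at least $2^{s_i-3}$ elements outside $V_i$. By (2), some $y\in T_i\setminus V_i$ has

$$K(y)\geqslant^+K(p,i)+s_i.$$

The number $M=|V_i|+\lfloor2^s\Omega\rfloor$ is less than $2^{s+1}$. Given $p,i,M$, enumerate both summands from below until their sum reaches $M$. This yields all of $V_i$ and a time $t\geqslant t_s$. Let $x$ be the first element of $T_i\setminus V_i$ that maximizes $K_t$. Then $K(x)\leqslant^+K(p,i)+s$, and therefore

$$K_{t_s}(x)\geqslant K_t(x)\geqslant K(y)\geqslant^+K(x)+g.$$

For large $C$ this gives $k_{g-C}(x)>s\geqslant h$. Since $x\notin V_i$, also $d(x)\leqslant\theta$. This is (B). □

*Proof of Theorem 1(a).* Let $E$ be the error. One may assume that $n$ is large and that $E,q,c\leqslant n$. Choose $\ell=O(\log n)$ that exceeds the bound in (A) for all $g,\theta\leqslant3n$. With $C$ from Lemma 5, take

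$$\theta=\lfloor E+\ell\rfloor+1,\qquad g=c+C.$$

If $h<1$, the claimed bound is trivial. Otherwise Lemma 5 applies, because $r<2q$. Case (A) would give an error greater than $E$. In case (B),

$$n-\ell-q(c+C)<k_c(x)\leqslant\theta+E\leqslant2E+\ell+1.$$

For $k'$, take $g=c_0+C$ and use Lemma 4. □

The upper bounds use the following *damping*. Let $u_t\geqslant0$ be a computable, eventually constant integer sequence with $u_0=0$, and let $E>0$ be rational. Put $d_0=E$, and let $d_t$ be the point of $[u_t-E,u_t+E]$ nearest to $d_{t-1}$. The two limits differ by at most $E$.

The first phase, if there is one, is upward. So fewer than $q$ upward phases means at most $2q-2\leqslant r$ phases in total. If $v$ is the last move of an upward phase and $s$ is the last move of an adjacent downward phase, then

$$u_v>u_s+2E.\tag{3}$$

For the first upward phase, (3) also holds with $s=0$.

*Proof of Theorem 1(b).* Choose a computable $N=n+O(\log n)$ that bounds the complexity of all $n$-bit strings. For such a string $x$, put

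$$\kappa_t=\min\{N,K_t(x)\},\qquad w_t=\min\{s:\kappa_s\leqslant\kappa_t+c\}.$$

The sequence $w_t$ is nondecreasing, and $w_t\leqslant t$. Put $u_t=0$ if $w_t=0$, and otherwise

$$u_t=\min\{\kappa_t,\lfloor-\log(\Omega_t-\Omega_{w_t})\rfloor\},$$

where $-\log0=\infty$.

Let $w=\lim w_t$ and $k=k_c(x)$. If $w>0$, then $t_{k-1}<w\leqslant t_k$, so $\lim u_t=^+k$ by Lemmas 1 and 4. If $w=0$, then $N\leqslant K(x)+c$. A time $t$ with $K_t(x)\leqslant N$ is computable from $n$, so $k=O(\log n)$ by Lemma 2(a). In both cases $\lim u_t=k\pm O(\log n)$.

Damp $u_t$ with $E=\max\{1,(N-q(c+1))/2\}$. Let $v<v'$ end successive upward phases, and let $s$ end the downward phase between them. It is claimed that $\kappa_{v'}\leqslant\kappa_v-c-1$.

If not, then $0<w_v\leqslant w_s\leqslant w_{v'}\leqslant v$. The intervals $[w_v,v]$ and $[w_{v'},v']$ cover $[w_s,s]$, so (3) gives

$$\Omega_s-\Omega_{w_s}\leqslant2^{-u_v}+2^{-u_{v'}}\leqslant2^{-u_s-1}.$$

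Also $u_s<u_{v'}\leqslant\kappa_s$. Thus $u_s$ is smaller than both terms of the minimum that defines it, a contradiction.

At the end $v$ of the first upward phase, $w_v>0$, so $\kappa_v\leqslant N-c-1$. At the end $v$ of a $q$-th upward phase, one would therefore have

$$2E<u_v\leqslant\kappa_v\leqslant N-q(c+1),$$

which is impossible. □

## 3 Sufficient statistics and coarse sophistication

A *model* is a probability distribution with finite support and rational values. It is given by a table that lists the strings of its support in full. The *slack* of a model $P$ for $x$ is

$$\delta(x,P)=K(P)-\log P(x)-K(x)\geqslant^+0.$$

Sophistication and coarse sophistication are

$$k_c^{\rm soph}(x)=\min\{K(P):\delta(x,P)\leqslant c\},\qquad k^{\rm csoph}(x)=\min_{c\geqslant0}\{k_c^{\rm soph}(x)+c\}.$$

(The last formula is printed in [5] with $k_c$ where $k_c^{\rm soph}$ is intended.) The model concentrated on $x$ has complexity $=^+K(x)$ and constant slack.

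Two other kinds of statistic occur in [5]. One is a computable probability distribution, whose complexity is that of an algorithm for it. The other is a computable function $G$ with decidable prefix-free domain, for which $-\log P(x)$ is replaced by the length of an argument $v$ with $G(v)=x$. The corresponding quantities for functions are written $k_c^{\rm fun}$ and $k^{\rm cfun}$.

The two kinds are kept apart here, because the conversion in [5, Lemma 10] produces a semimeasure whose total weight need not be computable. A model gives a statistic of either kind at constant cost. The converse relations are proved in the appendix.

**Lemma 6.** *(a) A computable probability distribution $Q$ with slack at most $c$ gives a model with complexity $\leqslant^+K(Q)+2\log(c+2)$ and slack $\leqslant^+c$. Allowing all computable probability distributions changes $k^{\rm csoph}$ by $O(1)$.*

*(b) A function $G$ with slack at most $c$, witnessed by an argument of length at most $M$, gives a model with complexity $\leqslant^+K(G)+K(M)$ and slack $\leqslant^+c+K(M)$. On $n$-bit strings, $|k^{\rm cfun}-k^{\rm csoph}|\leqslant^+2K(n)$.*

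Like the statistics in [5,8], the next one is built from programs in their order of halting. It weights all scales at once, so that $k$ need not be specified.

**Theorem 2.** *(a) Let $k=k_c(x)$. There is a model $P$ with*

$$K(P)\leqslant^+k+e(k),\qquad\delta(x,P)\leqslant^+c+e(k)+2\log(|e(k)|+2).$$

*There is also a model with complexity $\leqslant^+k+K(k)$ and slack $\leqslant^+c+K(k)$.*

*(b) For some constant $C$, and with $j=k_{c+C}(x)-1$, one has $j+e(j)\leqslant^+k_c^{\rm soph}(x)$.*

*(c) For all $k,i\in\omega$,*

$$m\{x\in X_k:k^{\rm csoph}(x)\leqslant k+2e(k)-i\}\leqslant^*2^{-k-i}.$$

*Proof.* (a) Take $u\geqslant t_k$ and an integer $b\geqslant^+k$. List the programs $p_1,\dots,p_N$ that halt within $u$ steps, in order of running time. Put

$$w_j=2^{-b}+\sum_{i\geqslant j}2^{-l(p_i)},\qquad\phi(w)=\frac1{w\,(1+\log(2^bw))^2}.$$

The function $\phi$ decreases on $[2^{-b},\infty)$, so

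$$\sum_j2^{-l(p_j)}\phi(w_j)\leqslant\int_{2^{-b}}^\infty\phi=\ln2<1.$$

Round each summand down to a power of two, assign it to $\Phi(p_j)$, and normalize. The result is a model $P$ with $K(P)\leqslant^+K(u,b)$.

Some $p_j$ prints $x$, has length at most $K(x)+c$, and halts after $t_{k-1}$. For this program, $w_j\leqslant2^{-b}+W(t_{k-1})\leqslant^*2^{-k}$. Hence

$$-\log P(x)\leqslant^+K(x)+c-k+2\log(|b-k|+2).$$

For the first model, let $u$ witness $bb(t_k)$ and let $b=K(u)=k+e(k)$. Then $K(u,b)=^+b$. For the second, take $u$ from (1) and $b=k$.

(b) From a shortest program for $P$, compute a time $u$ such that

$$K_u(y)\leqslant K(P)-\log P(y)+C$$

on the support of $P$. Then $K(u)\leqslant^+K(P)$. If $\delta(x,P)\leqslant c$, then $K_u(x)\leqslant K(x)+c+C$, so $u>t_j$. Thus $bb(t_j)\leqslant^+K(P)$.

(c) Put $b=k+e(k)$. Let $n_a$ count the programs of length $a$ that print a model whose support meets $X_k$.

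For each $a$ and $h$, enumerate all programs of length $a$ that print a model, and cut the enumeration into groups of $2^h$. When a group is complete, give weight $2^{h-a}/(h+1)^2$ to the greatest length of a string in its supports. This procedure does not depend on $k$, and its total weight is less than $2$.

Suppose $n_a\geqslant1$, and take $h=\lfloor\log n_a\rfloor$. One of the $n_a$ programs lies in a complete group, and that group gives its weight to a number greater than $t_k$. By (F1),

$$b\leqslant^+a-h+2\log(h+1)\leqslant^+a-2h/3.$$

So $a\geqslant^+b$ and $n_a\leqslant^*2^{3(a-b)/2}$. Consequently $\sum_an_a2^{-2a}\leqslant^*2^{-2b}$.

If $k^{\rm csoph}(x)\leqslant v$, then $2^{-K(x)}\leqslant2^{v-2K(P)}P(x)$ for some model $P$. Summing over such $x\in X_k$ gives weight $\leqslant^*2^{v-2b}$. Take $v=2b-k-i$. □

Part (b) removes the term $bb(x)$ of [5, Proposition 2] in the case of models. With Lemma 2(a), it also shows that

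$$k_g(x)>h\quad\text{implies}\quad k^{\rm csoph}(x)\geqslant^+\min\{g,h\}.\tag{4}$$

To compare (a) with (c), define

$$Y_k=\{x\in X_k:\bar k(x)\leqslant k+C,\ \ k^{\rm csoph}(x)\geqslant k+2e(k)-C\}.$$

By (c) and Lemmas 1 and 4, this set carries all but a fraction $O(2^{-C})$ of $m(X_k)$. Fix $C$ large enough that $m(Y_k)\geqslant^*2^{-k}$. By (a) and Lemma 2(b), every $x\in Y_k$ satisfies

$$k_0(x)=^+k'(x)=^+k,\qquad k^{\rm csoph}(x)=k+2e(k)\pm O(\log(|e(k)|+2)).$$

The last error term is $O(\log\log k)$. Among computable bounds, the valid ones can be identified exactly.

**Corollary 1.** *Let $f:\omega\to\omega$ be computable and nondecreasing. Let $k_*$ be $k'$, or $k_c$ for a fixed $c$. Then*

$$k^{\rm csoph}\leqslant^+k_*+f(k_*)\quad\text{if and only if}\quad\sum_k2^{-f(k)/2}<\infty.$$

*Proof.* The second model of Theorem 2(a) gives

$$k^{\rm csoph}\leqslant^+k_*+2K(k_*).\tag{5}$$

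For $k'$, this uses Lemma 4 and the fact that $j\leqslant^+j'$ implies $j+2K(j)\leqslant^+j'+2K(j')$. If the series converges, then $2K\leqslant^+f$ by (F1).

Conversely, applying the assumed bound to an element of $Y_k$ gives $e(k)\leqslant^+f(k+C)/2$. Lemma 2(c) shows that the series converges. □

A function $\sigma$ is a sumtest for $m$, up to an additive constant, when $\sum_xm(x)2^{\sigma(x)}<\infty$.

**Corollary 2.** *The function $k^{\rm csoph}-\gamma\log(1+k^{\rm csoph})$ is a sumtest for $m$, up to an additive constant, if and only if $\gamma>3$.*

*Proof.* Let $\varepsilon>0$. By (5) and Lemma 4, the strings with $k_0(x)=k$ contribute $O(k^{2+\varepsilon-\gamma})$ to the sum. This proves convergence for $\gamma>3$.

Now let $\gamma=3$. If $e(k)>\lceil\log(k+1)\rceil$, then $Y_k$ contributes $\geqslant^*1/(k+1)$. By Lemma 2(c), the sum of $1/(k+1)$ over these $k$ diverges. Each string belongs to at most $C$ of the sets $Y_k$, so the whole sum diverges. It then diverges for smaller $\gamma$ as well. □

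By Lemma 6(a), both corollaries also hold for computable probability distributions. The next theorem gives the price of constant slack.

**Theorem 3.** *There is a constant $C$ such that, for every fixed $c\geqslant C$ and all sufficiently large $k$,*

$$t_{k-C}\leqslant\max\{k_c^{\rm soph}(x):k_0(x)\leqslant k\}\leqslant t_{k+C}.$$

*The same holds with $k'$ in place of $k_0$, and with computable probability distributions in place of models.*

*Proof.* If $k_0(x)\leqslant k$ or $k'(x)\leqslant k$, then some program prints $x$ within $t_{k+O(1)}$ steps. So $K(x)\leqslant t_{k+O(1)}$. The model concentrated on $x$ and Lemma 1 give the upper bound.

Suppose that $x\in X_k$ has a model $P$ with $K(P)\leqslant t_k$ and slack at most $c$. A shortest program for $P$ writes out $x$, so it halts after $t_k$ and contributes to $D(t_k)$. Moreover $2^{-K(x)}\leqslant2^{c-K(P)}P(x)$. Summing and applying Lemma 3 gives

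$$m\{x\in X_k:k_c^{\rm soph}(x)\leqslant t_k\}\leqslant^*2^cD(t_k)=o(2^{-k}).$$

So for large $k$ some $x\in Y_k$ has $k_c^{\rm soph}(x)>t_k$, and this $x$ has $\bar k(x)\leqslant^+k$. This is the lower bound.

For computable distributions, apply this argument with $c+O(1)$ and use Lemma 6(a). The resulting bound $t_k-O(\log(c+2))$ eventually exceeds $t_k/2$, which is at least $t_{k-O(1)}$ by Lemma 1. □

For function statistics, the following weaker lower bounds are proved in the appendix.

**Proposition 1.** *(a) For every $k$ there is an $x$ with*

$$\bar k(x)\leqslant^+k+bb(k),\qquad k^{\rm cfun}(x)\geqslant^+k+2e(k)-3\,bb(k).$$

*(b) For fixed $c$ and computable $F$, there are infinitely many $k$ with*

$$m\{x:\bar k(x)\leqslant k,\ k_c^{\rm fun}(x)>F(k)\}\geqslant2^{-k}.$$

By Lemma 2(c), $e(k)>\log k+\log\log k$ infinitely often, whereas $bb(k)=o(\log\log k)$. So the bound $k'+2\log k'+O(1)$ fails for function statistics too.

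If $\varphi$ is computable, nondecreasing and unbounded, choose $F$ with $\varphi(F(k))\geqslant2k$. Part (b) then shows that $\varphi(k_c^{\rm fun})$ is not a sumtest. This confirms the suggestion in [5].

It remains to determine how well coarse sophistication can be approximated.

**Theorem 4.** *(a) If an approximation has at most $r$ phases at length $n$, then its error for $k^{\rm csoph}$ at that length is at least*

$$\frac n{2\lfloor r/2\rfloor+4}-O(\log n).$$

*The constant depends on the approximation, but not on $n$ or $r$.*

*(b) For every computable $r=r(n)\geqslant1$, some approximation has at most $r$ phases at each length $n$, and error at most*

$$\frac n{2\lfloor r/2\rfloor+4}+O(\log n).$$

*Both parts hold for each of the three kinds of statistic.*

*Proof.* By Lemma 6, it suffices to treat models. Put $q=\lfloor r/2\rfloor+1$.

(a) Let $E$ be the error. One may assume that $n$ is large and that $E,q\leqslant n$. By (5), there is an $\ell=O(\log n)$ that bounds $K(n,g,\theta)$ for all $g,\theta\leqslant3n$, and also bounds $k^{\rm csoph}(x)$ in case (A) of Lemma 5. Take

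$$\theta=\lfloor E+\ell\rfloor+1,\qquad g=\left\lfloor\frac{n-\ell}{q+1}\right\rfloor.$$

If $g$ is below the constant of Lemma 5, the claim is trivial. Otherwise the lemma applies with $h\geqslant g$, and (A) is impossible. Case (B) and (4) give

$$g\leqslant^+k^{\rm csoph}(x)\leqslant\theta+E\leqslant2E+\ell+1.$$

(b) Choose a computable $N=n+O(\log n)$ that bounds the complexity of all $n$-bit strings and also bounds $2K(U_n)+n$, where $U_n$ is the uniform model on these strings. Put

$$\kappa_t=\min\{N,K_t(x)\},\qquad\lambda_t=\min\Big\{N,\ 2\kappa_t,\ \min_P\big(2K_t(P)+\lceil-\log P(x)\rceil\big)\Big\},$$

and let $u_t=\max\{0,\lambda_t-\kappa_t\}$. The uniform model and the model concentrated on $x$ show that the first two terms change $\lim\lambda_t$ by only $O(1)$. Hence $\lim u_t=^+k^{\rm csoph}(x)$. Furthermore,

$$u_0=0,\qquad u_t\leqslant\kappa_t,\qquad u_t-u_s\leqslant\kappa_s-\kappa_t\quad(s<t).$$

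Damp $u_t$ with $E=N/(2q+2)$. By (3), each upward phase lowers $\kappa_t$ by more than $2E$, and ends with $\kappa_t>2E$. So $q$ upward phases would imply $N>(q+1)\cdot2E=N$. Hence there are at most $r$ phases. □

The non-approximability statements of [5] are the case of one phase, $\varphi(k)\approx2\log k$ and $F(k)\approx2k$ of the last corollary.

**Corollary 3.** *Let $k_*$ be $k'$, $k_c$ for a fixed $c$, $k^{\rm csoph}$ or $k^{\rm cfun}$. Let $\varphi:\omega\to\mathbb Z$ and $F:\omega\to\omega$ be computable, nondecreasing and unbounded. No approximation with a bounded number of phases satisfies $\varphi(k_*(x))\leqslant d(x)\leqslant F(k_*(x))$ for all $x$.*

*Proof.* Fix $q$ such that $2q$ exceeds the number of phases. For large $j$, put $\theta=F(j)+1$. Let $g\geqslant j$ be least with $\varphi(\lfloor g/2\rfloor)>\theta$, and put $n=(q+2)g$. Then $K(n,g,\theta)=O(\log j)$, and Lemma 5 applies with $h\geqslant g$.

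Use (4), (5) and Lemmas 4 and 6. In case (A), $k_*(x)\leqslant j$, so the assumed bounds give $d(x)<\theta$. In case (B), $k_*(x)\geqslant g/2$, so they give $d(x)>\theta$. Each conclusion contradicts its case. □

## Appendix: Deferred proofs

*Proof of Lemma 3.* Suppose that $D(t)>\varepsilon(\Omega-\Omega_t)$ infinitely often, for some rational $\varepsilon>0$. For $t\leqslant s$, put

$$B_s(t)=\sum\{2^{-l(p)}:l(p)\leqslant t<t[p]\leqslant s\}-\varepsilon(\Omega_s-\Omega_t).$$

Then $\lim_sB_s(t)>0$ for infinitely many $t$.

Maintain a partition of $\{0,\dots,s\}$ into intervals, starting with $\{0\}$. At stage $s\geqslant1$, let $L$ be the least length of a program with running time exactly $s$. If $L$ exists and $L<s$, merge all intervals strictly to the right of the one that contains $L$. In every case, then append the interval $\{s\}$.

Let $\Psi_s$ be the sum, over the current intervals $I$, of $\max\{0,\max_{t\in I}B_s(t)\}$. Let $n_s$ be the number of positive terms in this sum.

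Merging does not increase the sum. After the merge, the programs that halt at time $s$ affect at most two intervals. The new interval contributes zero. Therefore

$$\Psi_s\leqslant\Psi_{s-1}+2\sum_{t[p]=s}2^{-l(p)}-\varepsilon n_s(\Omega_s-\Omega_{s-1}).$$

Since $\Psi_0=0\leqslant\Psi_s$, the computable sequence $\alpha_s=\sum_{1\leqslant u\leqslant s}n_u(\Omega_u-\Omega_{u-1})$ is bounded by $2/\varepsilon$. Let $\alpha$ be its limit.

The first interval never changes. Suppose that the first $i$ intervals have stabilized, with right endpoint $u$. The next interval changes only when a program of length at most $u$ halts, so it stabilizes too. Thus the limit partition consists of finite intervals.

Infinitely many of these intervals contain a $t$ with $\lim_sB_s(t)>0$. Hence $n_s\to\infty$, and so $(\alpha-\alpha_s)/(\Omega-\Omega_s)\to\infty$. This contradicts (F3). □

*Proof of Lemma 6.* (a) From an algorithm for $Q$, compute $0=n_0<n_1<\cdots$ with $\sum_{y\geqslant n_i}Q(y)\leqslant8^{-i}$. Normalizing rational upper approximations gives a model $P_i$ on $[n_i,n_{i+1})$ with $P_i\geqslant8^iQ/2$ there. For the interval containing $x$,

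$$K(P_i)\leqslant^+K(Q)+2\log(i+1),\qquad\delta(x,P_i)\leqslant^+c-3i+2\log(i+1)\leqslant c-i.$$

Since slack is $\geqslant^+0$, it follows that $i\leqslant^+c$. This proves the first claim. Adding the two estimates proves the second, because $4\log(i+1)\leqslant^+3i$.

(b) Give $G(v)$ weight $2^{-l(v)}$ for every $v$ in the domain with $l(v)\leqslant M$, and normalize. This is the required model. Since $k^{\rm cfun}(x)\leqslant^+K(x)$, an argument witnessing $k^{\rm cfun}(x)$ has length $\leqslant^+2K(x)$. So for $n$-bit strings, $M$ can be computed from $n$. □

*Proof of Proposition 1.* For $j,\rho\in\omega$ with $\rho2^{-j}<\Omega$, let $s$ be the first time with $\Omega_s>\rho2^{-j}$. Put $x_{j,\rho}=0^s1\langle j,\rho\rangle$. Then $K(x_{j,\rho})\leqslant^+j+K(j)$. Define

$$Z(j,k)=\{x_{j,\rho}:\Omega_{t_k}\leqslant\rho2^{-j}<\Omega\}\subseteq X_k.$$

If $j-k$ exceeds a suitable constant, Lemma 1 gives

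$$|Z(j,k)|\geqslant^*2^{j-k},\qquad m(Z(j,k))\geqslant^*2^{-k-K(j)}.$$

(a) Choose such a $j$ with $K(j)\leqslant^+bb(k)$. By Lemma 4 and Theorem 2(c), some $x\in Z(j,k)$ has

$$\bar k(x)\leqslant^+k+K(j),\qquad k^{\rm csoph}(x)\geqslant^+k+2e(k)-K(j).$$

An argument witnessing $k^{\rm cfun}(x)$ has length $\leqslant^+2K(x)$, and this has a bound computable from $j$. Lemma 6(b) gives $k^{\rm csoph}(x)\leqslant^+k^{\rm cfun}(x)+2K(j)$, which proves (a).

(b) One may assume that $F$ is nondecreasing and $F(k)\geqslant k$. Let $N$ be a large power of two. Put

$$h_1=N,\qquad h_{i+1}=2F(2h_i)+2,\qquad j=2h_N.$$

The intervals $R_i=[h_i/2,F(2h_i)]$ are disjoint, and $j$ and $N$ compute each other.

Suppose that $x=x_{j,\rho}\in Z(j,h_i)$, with $i\leqslant N$, has $a=k_c^{\rm fun}(x)\leqslant F(2h_i)$. Lemma 6(b), with $M=3j$, gives a model of complexity $\leqslant^+a+K(N)$ whose support meets $X_{h_i}$. Thus

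$$a+K(N)\geqslant^+bb(t_{h_i})\geqslant^+h_i,$$

and so $a\in R_i$ for large $N$. The two-part description of $x$ determines $x$ and $a$, and therefore $N$, $\rho$ and $i$. Hence, for a constant $C_1$,

$$K(N,\rho,i)\leqslant j+K(N)+C_1.$$

Call any pair $(\rho,i)$ that satisfies this inequality *marked*. By (F1), $\sum_{\rho,i}2^{-K(N,\rho,i)}\leqslant^*2^{-K(N)}$, so there are $O(2^j)$ marked pairs. They can be enumerated from a shortest program for $N$. For integers $z$, put

$$\tau(z)=\sum_{i=1}^N2^{h_i-j}\,\#\{\rho:(\rho,i)\text{ is marked and }|\rho-z|\leqslant2^{j-h_i}\}.$$

Each marked pair contributes at most $3$ to $\sum_z\tau(z)$, so this sum is $O(2^j)$.

Assume that, for every $i\leqslant N$, at least half of the elements of $Z(j,h_i)$ have $k_c^{\rm fun}\leqslant F(2h_i)$. Then $\tau(\lfloor2^j\Omega\rfloor)\geqslant\varepsilon N$ for a rational constant $\varepsilon>0$. Only $O(2^j/N)$ integers $z$ have $\tau(z)\geqslant\varepsilon N$, and they too can be enumerated from a shortest program for $N$. Therefore

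$$K(j,\lfloor2^j\Omega\rfloor)\leqslant^+K(N)+j-\log N.$$

For large powers of two, this contradicts (F2).

So for some $i$, the elements of $Z(j,h_i)$ with $k_c^{\rm fun}>F(2h_i)$ have weight $\geqslant^*2^{-h_i-K(N)}$. Put $k=2h_i$. By Lemma 4, discarding the strings with $\bar k>k$ loses weight $O(2^{-k})$. Since $h_i-K(N)\to\infty$ as $N$ grows, weight at least $2^{-k}$ remains. □
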